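# On the optimal width and depth of MLP representations of KANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold Networks (KANs) can be rewritten as multi-layer perceptrons (MLPs). Wang, Siegel, Liu and Hou showed that a spline KAN of width $W$, depth $L$, grid size $G$ and degree $k$ is a ReLU$^k$ MLP of width $O(GW^2)$, with $O(G^2W^4L)$ parameters. They left open whether this is sharp for deep networks.

We answer this question for every degree $k$. The width is nearly sharp for a fixed $L$ and $L$ hidden layers, but $2L$ hidden layers already reduce it to $O(\sqrt G\,W^2)$. With $TL$ hidden layers and $T\ge C_\varepsilon$, the least width that represents all such KANs is
$$W+W^{3/2}G^{1/2}/T+W\sqrt{G/T}$$
up to a factor $O(W^\varepsilon)$. The lower bound holds for every o-minimally definable activation, even if we only ask for approximation to arbitrary accuracy. For $G\ge W^{1+\varepsilon}$, the optimal dense parameter count is $\Theta(GW^2L)$, the same as that of the KAN. The results extend to the approximation of KANs with their SiLU term by SiLU MLPs.

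## 1 Introduction

KANs were introduced in [10] as an alternative to MLPs in which every edge carries a trainable spline. Wang, Siegel, Liu and Hou [20] compared the two architectures. They proved that a ReLU$^k$ MLP is a KAN of about the same size. In the other direction, their Theorem 3.3 states that a KAN without the SiLU term is a ReLU$^k$ MLP of width $(G+2k+1)W^2$ and depth at most $2L$.

This second conversion raises the parameter count from $O(GW^2L)$ to $O(G^2W^4L)$, which suggests that fine grids give KANs an advantage. The construction replaces each KAN layer by one hidden layer, and it is sharp among constructions of that form. Sharpness in the deep case was left open.

In this article we determine how the necessary width depends on the depth of the MLP. Put
$$\Psi(T)=W+\frac{W^{3/2}G^{1/2}}{T}+W\sqrt{\frac GT}.\tag{1}$$
The table gives the bounds on the least width, up to constants depending on $k$ and $\varepsilon$. The upper bounds hold for input dimension $d\le W$. The lower bounds hold for $d=W$ and $W,L,G\geq2$.

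| Hidden layers | Lower bound | Upper bound |
|---|---|---|
| $L$ | $k^{-L/2}\,GW^{2-1/L}$ | $GW^2$, from [20] |
| $2L$ | $\sqrt G\,W^{3/2}$ | $\sqrt G\,W^2$ |
| $TL$, with $T\ge C_\varepsilon$ | $\Psi(T)$ | $W^\varepsilon\Psi(T)$ |
| $TL$, with $T\ge C\log 2W$ and $k\ge2$ | $\Psi(T)$ | $\Psi(T)\log 2W$ |
| $TL$, with $C_\varepsilon\le T\le GW^{-2\varepsilon}$ and $G\ge W^{1+2\varepsilon}$ | $\Psi(T)$ | $\Psi(T)$ |

**Our contribution.**

- We construct exact representations for all spline degrees. They gain a factor $\sqrt G$ in width at depth $2L$, and they follow the tradeoff (1) at larger depths.
- We prove the matching lower bound for a class of activations that includes ReLU$^k$, tanh, SiLU and GELU. It applies to uniform limits of networks, and it does not assume that the MLP follows the layers of the KAN.
- We show that the optimal parameter overhead is $1+\sqrt{W/G}$ up to a factor $O(W^\varepsilon)$, and is constant for fine grids. The overhead therefore falls as the grid is refined.
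- We treat the SiLU term, which the earlier theorem excludes.

## 2 Prior Work

Several conversions from KANs to MLPs have followed [20]. Schoots, Villani and uit de Bos [15] treat piecewise linear KANs. Qiu et al. [14] convert spline KANs to a power-activation architecture, and Actor et al. [1] describe the change of basis to multichannel MLPs. These constructions spend one neuron per knot. They preserve the order of the number of nonzero weights, but their width is of order $GW^2$ when the edges have different grids. Ni et al. [13] use the resulting dense count $O(LW^4(G+k)^2)$ to transfer lower bounds to KANs. Su and Liu [19] count the linear regions of piecewise linear KANs of fixed shape and show an advantage over ReLU networks of the same depth.

For one linear spline, Daubechies et al. [4] showed that a ReLU network of width $N$ can produce order $N^2$ free knots in two layers; see also [16]. Our constructions start from their idea of letting one second-layer neuron create many knots. When $k\ge2$, composition also creates unwanted pieces of degree $k^2$, and we cancel these with a homogeneous form of the B-spline identity. We must also deliver each contribution to the correct one of $W$ outputs. For this we use a continuous version of radix sort, or the classical fast transposed Vandermonde algorithm [3]. Exact multiplication by ReLU$^k$ networks [9] and the emulation of one activation by another [22] are known.

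Our main lower bound counts linearly independent products. This idea comes from the work of Shoup and Smolensky [17] on arithmetic circuits, and we apply it to the parameter derivatives of a network. Our bound for small depths follows the folding and region-counting method of [12, 19], together with the sign pattern estimate used in [2].

## 3 Representation and Approximation

Throughout, $k\ge1$ is fixed and $\sigma_k(u)=\max(0,u)^k$. The constants $c,C>0$ depend only on $k$, and $C_\varepsilon$ depends only on $k$ and $\varepsilon$.

### 3.1 Review of the architectures

**KANs.** A KAN of shape $[n_0,\dots,n_L]$ is a composition of $L$ layers of the form $y_j=\sum_i\phi_{ij}(x_i)$. Each edge function is
$$\phi(u)=w_b\,\mathrm{SiLU}(u)+\sum_{l=0}^{G+k-1}c_lB_l(u),\qquad \mathrm{SiLU}(u)=\frac{u}{1+e^{-u}}.$$
Here the $B_l$ are the B-splines of degree $k$ on $G+2k+1$ strictly increasing knots. The spline part is thus a linear combination of $G+2k+1$ functions $\sigma_k(u-t)$. As in [20, Theorem 3.3], each edge may have its own grid. Our upper bounds allow arbitrary knots, and our lower bounds use only uniform grids.

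We write $\mathrm{KAN}(W,L,G)$ for the functions $[0,1]^d\to\mathbb R$ obtained with $n_0=d$, $n_L=1$, all $n_\ell\le W$ and all $w_b=0$. We write $\mathrm{KAN}^+(W,L,G)$ when the $w_b$ are arbitrary.

**MLPs.** The class $\mathrm{MLP}_\sigma(N,D)$ consists of the functions computed by $D$ hidden layers of at most $N$ neurons with activation $\sigma$, followed by an affine output. There are no skip connections. Following [20], we measure the number of parameters by $N^2D$. A bar denotes closure in the uniform norm on $[0,1]^d$.

### 3.2 Reparametrization of KANs as MLPs

Our first result uses two hidden layers per KAN layer.

**Theorem 3.1.** *We have $\mathrm{KAN}(W,L,G)\subset \mathrm{MLP}_{\sigma_k}(C\sqrt G\,W^2,\,2L)$.*

With more layers, the edges leaving a node can share neurons even when their knots are unrelated.

**Theorem 3.2.** *Let $\varepsilon>0$ and $T=D/L$. Then $\mathrm{KAN}(W,L,G)\subset \mathrm{MLP}_{\sigma_k}(N,D)$ in each of the following cases.*

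1. *$T\ge C_\varepsilon$ and $N\ge C_\varepsilon W^\varepsilon\,\Psi(T)$.*
2. *$T\ge C_\varepsilon$, $G\ge W^{1+2\varepsilon}$ and $N\ge C_\varepsilon\big(W^{1+\varepsilon}+\Psi(T)\big)$.*
3. *$k\ge2$, $T\ge C\log 2W$ and $N\ge C\,\Psi(T)\log 2W$.*

In particular, width $O_\varepsilon(\sqrt G\,W^{3/2+\varepsilon})$ suffices at depth $O_\varepsilon(L)$.

The SiLU term is not piecewise polynomial, so a ReLU$^k$ network cannot represent it. A SiLU network can approximate the whole KAN, with a size that does not depend on the accuracy.

**Corollary 3.3.** *For every pair $(N,D)$ given by Theorem 3.1 or Theorem 3.2,*
$$\mathrm{KAN}^+(W,L,G)\subset\overline{\mathrm{MLP}_{\mathrm{SiLU}}(CN,2D)}.$$

## 4 Sharpness

Call $\sigma:\mathbb R\to\mathbb R$ *tame* if it is definable in an o-minimal expansion of the real field [6]. Piecewise polynomials with finitely many pieces are tame. So are the sigmoid, tanh, softplus and SiLU [21], and GELU [18]. Some restriction is necessary, because there are activations for which networks of a fixed size are dense in the continuous functions [11].

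In this section we assume $d=W$ and $W,L,G\ge2$.

### 4.1 Lower bounds on the width

**Theorem 4.1.** *Let $\sigma$ be tame. If $\mathrm{KAN}(W,L,G)\subset\overline{\mathrm{MLP}_\sigma(N,D)}$, then*
$$N\ge W,\qquad ND\ge c\,LW^{3/2}G^{1/2},\qquad N^2D\ge c\,LW^2G.$$
*Consequently $N\ge c\,\Psi(D/L)$. The constants do not depend on $\sigma$.*

The third inequality is the one suggested by counting parameters. The second is stronger when $D\ll LW$. Since $\mathrm{KAN}\subset\mathrm{KAN}^+$, the theorem also applies in the setting of Corollary 3.3.

At very small depths there is a further obstruction.

**Theorem 4.2.** *If $D\ge L$ and $\mathrm{KAN}(W,L,G)\subset\overline{\mathrm{MLP}_{\sigma_k}(N,D)}$, then*
$$N\ge c\,k^{-D/2}\,W\,\big(W^{L-1}G^L\big)^{1/D}.$$

For fixed $L$ and $D=L$, the width in [20] is therefore optimal up to a factor of order $W^{1/L}$. For fixed $W$ and $L$, no depth $L\le D<2L$ achieves width $O(\sqrt G)$. Theorem 3.1 achieves this width at depth $2L$, and by Theorem 4.1 no fixed depth achieves $o(\sqrt G)$.

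### 4.2 The number of parameters

**Corollary 4.3.** *Let $P$ be the least value of $N^2D$ for which $\mathrm{KAN}(W,L,G)\subset\mathrm{MLP}_{\sigma_k}(N,D)$. For every $\varepsilon>0$,*
$$c\,LW^2\big(G+\sqrt{WG}\big)\le P\le C_\varepsilon\,LW^2\big(G+W^\varepsilon\sqrt{WG}\big).$$
*In particular, $P=\Theta_\varepsilon(GW^2L)$ when $G\ge W^{1+2\varepsilon}$.*

**Remark 4.4.** Once the MLP may choose its depth, KANs with fine grids have only a constant-factor advantage in parameter count. The advantage is unbounded for wide KANs with coarse, edge-dependent grids.

## 5 Concluding Remarks

We have determined the width–depth tradeoff for representing KANs by MLPs, up to the factors displayed in the table. Three questions remain open.

- We do not know the exact dependence on $W$ for depths between $L$ and $C_\varepsilon L$, or whether the factors $W^\varepsilon$ and $\log 2W$ can always be removed.
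- The lower bounds use input dimension $W$ and different grids on different edges. Small input dimensions or shared grids may allow smaller MLPs.
- Our results concern exact representation and arbitrarily accurate approximation with unrestricted weights. The optimal size at a prescribed accuracy is not determined.

## References

[1] J. Actor, G. Harper, B. Southworth, E. Cyr. Leveraging KANs for expedient training of multichannel MLPs via preconditioning and geometric refinement. arXiv:2505.18131.

[2] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.

[3] J. Canny, E. Kaltofen, Y. Lakshman. Solving systems of non-linear polynomial equations faster. *ISSAC*, 1989.

[4] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55, 2022.

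[5] C. de Boor. *A Practical Guide to Splines*. Springer, 1978.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, 1999.

[8] D. Knuth. *The Art of Computer Programming*, Vol. 3. Addison-Wesley, 1973.

[9] B. Li, S. Tang, H. Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. *Commun. Comput. Phys.* 27, 2020.

[10] Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.

[11] V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

[12] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[13] Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Kolmogorov–Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480.

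[14] R. Qiu, Y. Miao, S. Wang, L. Yu, Y. Zhu, X.-S. Gao. PowerMLP: an efficient version of KAN. arXiv:2412.13571.

[15] N. Schoots, M. J. Villani, N. uit de Bos. Relating piecewise linear Kolmogorov Arnold networks to ReLU networks. *AISTATS*, 2025.

[16] Z. Shen, H. Yang, S. Zhang. Nonlinear approximation via compositions. *Neural Networks* 119, 2019.

[17] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6, 1997.

[18] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[19] Y. Su, Y. Liu. Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov–Arnold networks. arXiv:2611.07973.

[20] Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou. On the expressiveness and spectral bias of KANs. *ICLR*, 2025. arXiv:2410.01803.

[21] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

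[22] S. Zhang, J. Lu, H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *JMLR* 25, 2024.

## A Proofs of the upper bounds

All networks in this appendix use $\sigma_k$ unless stated otherwise. Affine maps cost no neurons, since they merge with the next layer. We use three operations, each requiring one hidden layer and $O(1)$ neurons.

- **Polynomials.** We have $(u-t)^k=\sigma_k(u-t)+(-1)^k\sigma_k(t-u)$. For $k+1$ distinct values of $t$, these span the polynomials of degree at most $k$. In particular, a value can be carried through a layer.
- **Steps.** The primitive of a normalized B-spline of degree $k-1$ rises monotonically from $0$ to $1$ across any prescribed interval.
- **Gates.** For $|u|\le A$ and $\chi\in[0,1]$, put $\Gamma(u,\chi)=u\chi=\frac14\big((u+\chi)^2-(u-\chi)^2\big)$ if $k\ge2$. If $k=1$, put
$$\Gamma(u,\chi)=\sigma_1\big(u-A(1-\chi)\big)-\sigma_1\big(-u-A(1-\chi)\big).$$
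In both cases $\Gamma(u,\chi)=\gamma u$ for some $\gamma\in[0,1]$, and we may take $\gamma=\chi$ when $\chi\in\{0,1\}$.

Every intermediate value will be a continuous function on a compact set, so a suitable $A$ exists for each gate.

### A.1 Many knots from two hidden layers

A *bump* on a compact interval $I$ is a function
$$b(u)=\sum_{r=0}^{k+1}w_r\,\sigma_k(u-t_r),\qquad t_r\in I,\qquad \sum_r w_r(u-t_r)^k\equiv0 .$$
It vanishes outside $I$. The last condition says that $\sum_rw_rt_r^i=0$ for $0\le i\le k$. Hence
$$\sum_rw_r(h-t_r\eta)^k=0\qquad\text{for all }h,\eta\in\mathbb R.\tag{2}$$

**Lemma A.1.** *Let $I=[\alpha,\beta]$ and $\delta>0$. There are functions $h,\eta$, each a linear combination of $O(1)$ functions $\sigma_k(u-t)$, with the following properties. Both vanish at distance at least $\delta$ from $I$, $\eta=1$ on $I$, and every bump on $I$ satisfies*
$$b(u)=\sum_rw_r\,\sigma_k\big(h(u)-t_r\eta(u)\big)\qquad\text{for all }u\in\mathbb R.\tag{3}$$

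*Proof.* Let $Q\ge0$ be the centered cardinal B-spline of degree $k$. It is supported in $[-\rho,\rho]$ with $\rho=(k+1)/2$, and it satisfies $\sum_{l\in\mathbb Z}Q(u-l)=1$ and $\sum_l l\,Q(u-l)=u$ [5]. Choose $\Delta>0$ with $3\rho\Delta<\delta$ and put
$$\eta(u)=\sum_l Q(u/\Delta-l),\qquad h(u)=\sum_l l\Delta\,Q(u/\Delta-l),$$
where the sums run over the integers $l$ with $\operatorname{dist}(l\Delta,I)\le2\rho\Delta$.

If $\operatorname{dist}(u,I)\le\rho\Delta$, no nonzero term has been omitted. Then $\eta(u)=1$ and $h(u)=u$, so (3) holds.

If $u>\beta+\rho\Delta$, every nonzero term has $l\Delta>\beta$. Then $h(u)-t\eta(u)\ge0$ for all $t\in I$, and the right side of (3) vanishes by (2). If $u<\alpha-\rho\Delta$, then $h(u)-t\eta(u)\le0$ for all $t\in I$, and it vanishes again.

Finally, $h$ and $\eta$ vanish at distance greater than $3\rho\Delta$ from $I$. Their knots lie in $\frac\Delta2\mathbb Z$, at distance between $\rho\Delta$ and $3\rho\Delta$ from $I$. There are $O(1)$ such points. ∎

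Number the outputs of a KAN layer by $j=0,\dots,W-1$, and give them distinct *codes* in $\mathbb R^\nu$. A *packet* is a pair $(v,a)\in\mathbb R\times\mathbb R^\nu$ such that either $v=0$ or $a$ is a code. We call $v$ its value and $a$ its address. The *total* of output $j$ in a list of packets is the sum of the values whose address is the code of $j$.

**Lemma A.2.** *Let $\phi_0,\dots,\phi_{W-1}$ be sums of terms $c\,\sigma_k(u-t)$, with at most $s^2$ terms altogether, where $s\geq1$ is an integer. There are two hidden layers of width $O(s)$ that compute functions $\psi_j(u)$ and a list of $O(\min(s,W))$ packets, such that for all $u$ and $j$,*
$$\phi_j(u)=\psi_j(u)+(\text{total of output }j).$$
*The $\psi_j$ and the addresses are linear in the first layer, and the values are linear in the second.*

*Proof.* List the knots of all terms in increasing order, with multiplicity. Keep every $s$-th knot and discard repetitions. Add one point to the left of all knots and $k+1$ points to their right. This gives $\tau_0<\dots<\tau_{B+k}$ with $B\le s+1$. All knots lie in $(\tau_0,\tau_B)$, and each interval $(\tau_{b-1},\tau_b)$ contains the knots of at most $s$ terms.

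If a term of $\phi_j$ has its knot at some $\tau_b$, put it into $\psi_j$. If its knot is $t\in(\tau_{b-1},\tau_b)$, expand $(u-t)^k$ in the basis $(u-\tau_b)^k,\dots,(u-\tau_{b+k})^k$. This writes the term as a bump on $I_b=[\tau_{b-1},\tau_{b+k}]$ plus a combination of $\sigma_k(u-\tau_b),\dots,\sigma_k(u-\tau_{b+k})$. Put that combination into $\psi_j$.

The intervals $I_b$ with $b$ in one residue class modulo $k+2$ are disjoint. Choose $\delta$ so small that their $\delta$-neighborhoods are also disjoint, and let $h_b,\eta_b$ be given by Lemma A.1. The first layer computes all $\sigma_k(u-\tau_b)$, $h_b$ and $\eta_b$ with $O(s)$ neurons.

For each $b$, divide the bumps assigned to $I_b$ into as few chunks as possible, each consisting of at most $q=\lceil s/W\rceil$ bumps from a single $\phi_j$. There are at most $P_0=\min(s,2W)$ chunks, and $P_0q\le4s$. Pad with zero bumps to get exactly $P_0$ chunks of size $q$. Let $a_{b,p}$ be the code of the output to which the $p$-th chunk belongs.

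For each residue class $\mathcal C$ and each $p\le P_0$, define
$$v=\sum_{b\in\mathcal C}(\text{sum of the }p\text{-th chunk of }I_b),\qquad a=\sum_{b\in\mathcal C}\eta_b\,a_{b,p}.$$
If $u\in I_b$ for some $b\in\mathcal C$, then $v(u)$ is the sum of that one chunk and $a(u)=a_{b,p}$. Otherwise $v(u)=0$. So these $(k+2)P_0$ pairs are packets with the required totals.

By (3), each $v$ is a sum of $q(k+2)$ functions of the form $\sum_{b\in\mathcal C}w_b\sigma_k(g_b)$, where $g_b=h_b-t_b\eta_b$. The $g_b$ have disjoint supports, so
$$\sum_{b\in\mathcal C}w_b\,\sigma_k(g_b)=\sigma_k\Big(\sum_{w_b>0}w_b^{1/k}g_b\Big)-\sigma_k\Big(\sum_{w_b<0}|w_b|^{1/k}g_b\Big).$$
The second layer therefore needs $O(P_0q)=O(s)$ neurons. ∎

**Proof of Theorem 3.1.** Apply Lemma A.2 to each edge separately, with one output and $s=\lceil\sqrt{G+2k+1}\rceil$. The total is then the sum of all the values. Carrying $\psi_0$ through the second layer, we compute the edge with two hidden layers of width $O(\sqrt G)$. Run the at most $W^2$ edges of each layer in parallel, and compose the $L$ layers. ∎

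### A.2 Routing

A *router* is a network that computes the $W$ totals from a list of $W$ packets. It need only work on a prescribed compact set of such lists. Packets of value zero may have arbitrary addresses, and they must not disturb the others.

**Lemma A.3.** *For a suitable choice of codes:*

1. *There is a router of depth $O_\varepsilon(1)$ and width $O_\varepsilon(W^{1+\varepsilon})$, with $\nu=O_\varepsilon(1)$.*
2. *If $k\ge2$, there is a router of depth $O(\log2W)$ and width $O(W)$, with $\nu=1$.*

*Proof of part 1.* Let $\nu=\lceil4/\varepsilon\rceil$ and $K=\lceil(2W)^{1/\nu}\rceil\ge2$. Implied constants may depend on $\nu$, so $2W\le K^\nu=O(W)$. Arrays are indexed from $0$, and entries outside their range are zero.

**Step 1: shifting by a real amount.** Let $n\le K^{O(1)}$. We construct a network of depth $O(1)$ and width $O(Kn)$ whose inputs are an array $u$ of length $n$ and a number $\theta\in[0,n]$. It splits each $u_l$ into $\gamma_lu_l$ and $(1-\gamma_l)u_l$, with $\gamma_l\in[0,1]$, and moves both parts to integer positions within distance $1$ of $l+\theta$.

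Let $z^0=\lfloor\theta+\frac12\rfloor$ and $z^1=\lfloor\theta\rfloor$. From $O(n)$ steps, build $\chi:[0,n]\to[0,1]$ that equals $0$ within $\frac18$ of $\mathbb Z+\frac12$ and equals $1$ within $\frac18$ of $\mathbb Z$. Put $u^0_l=\Gamma(u_l,\chi(\theta))$ and $u^1=u-u^0$. Then $u^e=0$ whenever $\theta$ is within $\frac18$ of a jump of $z^e$.

The integer $z^e$ has $O(1)$ digits in base $K$. For each digit position $r$ and each $c<K$, build from $O(n)$ steps a function $\iota^e_{r,c}(\theta)\in[0,1]$. Choose it to equal the indicator that the $r$-th digit of $z^e$ is $c$, except possibly within $\frac18$ of a jump of $z^e$. For each $r$ in turn, apply
$$u^e_l\ \longmapsto\ \sum_{c<K}\Gamma\big(u^e_{l-cK^r},\,\iota^e_{r,c}(\theta)\big),\qquad 0\le l<2n.$$
If $u^e\neq0$, all the indicators are exact, and the array is shifted by $z^e$. If $u^e=0$, it stays zero. The output is the sum of the two arrays.

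**Step 2: placement.** Let $2\le n\le K^{O(1)}$ and $R=\lceil\log_Kn\rceil$. The inputs are an array $u$ and masses $\mu_0,\dots,\mu_{n-1}\ge0$ bounded by a constant. Put $\theta_p=\sum_{p'<p}\mu_{p'}$. We claim that a network of depth $O(1)$ and width $O(K^3n)$ outputs an array
$$\sum_p u_p\kappa_p,\tag{4}$$
where each $\kappa_p$ is a probability vector supported within distance $R$ of $\theta_p$. The $\kappa_p$ may depend on all the inputs.

Pad with zeros to length $K^R\le Kn$, and put the entries at the leaves of a $K$-ary tree. At an internal node, use Step 1 to shift the array of each child by the total mass under its earlier siblings, and add the results. The shifts applied to $u_p$ sum to $\theta_p$, and each has an error of at most $1$. This gives (4).

An array at height $r$ has length $O(K^r)$. There are $K^{R-r+1}$ shifts at this height, each of width $O(K^{r+1})$. The total width is $O(K^{R+2})=O(K^3n)$.

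**Step 3: sorting by one digit.** A *record* is a triple $(v,z,a)\in\mathbb R\times\mathbb R\times\mathbb R^\nu$. It is *live* if $(v,z)\ne(0,0)$. Suppose we have $n=O(K^\nu)$ records, and every live record has its key $a$ in $\{0,\dots,K-1\}^\nu$. Fix a digit position $r$.

For each $c<K$, build from two steps a function $\omega_c:\mathbb R\to[0,1]$ with $\omega_c(c)=1$ that vanishes outside $(c-\frac12,c+\frac12)$. For each pair $(c,p)$, make a copy of record $p$ with every component gated by the weight $\omega_c(a_{p,r})$. A live record yields one exact copy of weight $1$, and its other copies are zero. The remaining records yield no live copies.

List the $Kn$ copies in lexicographic order of $(c,p)$. Call their weights $w_0,\dots,w_{Kn-1}$ and put $w_{Kn}=0$. The weights sum to at most $n$. Let $R=\lceil\log_K(Kn)\rceil$, and apply Step 2 to each of the $\nu+2$ components with masses
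$$\mu_i=(4R+1)(w_i+w_{i+1}).$$
The total mass is $O(n)$, so the resulting arrays $v',z',\tilde a$ can be truncated to length $O(n)$. Define the new keys by
$$a'_l=\sum_{|l'-l|\le2R}\tilde a_{l'}.$$

Suppose that the new record $(v'_l,z'_l,a'_l)$ is live. Then $|l-\theta_i|\le R$ for some live copy $i$. Since $w_i=1$, every other copy $i'$ has $|\theta_{i'}-\theta_i|\ge4R+1$. The window $[l-2R,l+2R]$ thus contains everything deposited by copy $i$ and nothing deposited by another copy. So $a'_l$ is exactly the key of copy $i$.

Each live record has therefore been split into live records with the same key. Its $v$ and its $z$ are each divided among them in nonnegative proportions. The live records are now stably sorted by digit $r$. This pass has depth $O(1)$ and width $O(K^{\nu+4})$.

**Step 4: delivery.** Let the code of $j$ be the digit vector of $2j$. Turn each packet $(v,a)$ into the record $(v,0,a)$. For each $j<W$, add a constant marker record with $v=0$, $z=1$ and key $2j+1$.

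Apply Step 3 to the $\nu$ digits, starting with the least significant. As in radix sort [8], the live records end up sorted by key. The $v$-components with key $2j$ sum to the total of output $j$. The $z$-components with key $2j+1$ are nonnegative and sum to $1$. All other $v$- and $z$-components vanish.

Consequently, a live record with key $2j$ at position $l$ has $\sum_{l'<l}z_{l'}=j$. Apply Step 2 to $v$ with masses $(2R+1)z_l$, where $R$ corresponds to the current array length. The total of output $j$ is then the sum of the entries within distance $R$ of $(2R+1)j$.

The whole network has depth $O(1)$ and width $O(K^{\nu+4})=O(W^{1+\varepsilon})$. ∎

*Proof of part 2.* Let the code of $j$ be $j$, and let $y_j$ be the totals. Then $\sum_pv_pa_p^r=\sum_jy_jj^r$ for $0\le r<W$. These power sums determine $y$ through a fixed invertible Vandermonde matrix. They are the first $W$ coefficients of the power series
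$$\sum_p\frac{v_p}{1-a_p\zeta}=\frac{A(\zeta)}{B(\zeta)},\qquad B(\zeta)=\prod_p(1-a_p\zeta).$$

We evaluate this by standard polynomial arithmetic [3, 7]. Two polynomials of degree at most $r$ can be multiplied in one hidden layer of width $O(r+1)$: evaluate at $2r+1$ fixed points, multiply the values, and interpolate. Adding the fractions pairwise thus gives $A$ and $B$ in $O(\log2W)$ layers of width $O(W)$.

Starting from $Y=1$, the iteration $Y\mapsto Y(2-BY)\bmod\zeta^W$ squares $1-BY$. It therefore reaches $1/B\bmod\zeta^W$ after $\lceil\log_2W\rceil$ iterations, each of depth $O(1)$ and width $O(W)$. A final multiplication by $A$ gives the power sums. ∎

### A.3 Assembling the network

**Proof of Theorem 3.2.** Take a router from Lemma A.3, of depth $O(H)$ and width $O(\Lambda W)$. In cases 1 and 2 we have $(H,\Lambda)=(1,W^\varepsilon)$, and constants may depend on $\varepsilon$. In case 3 we have $(H,\Lambda)=(\log_22W,1)$. Parallel copies of the router handle $P$ packets in width $O(\Lambda(P+W))$.

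Fix an integer $S\ge1$. We compute one KAN layer in at most $S$ rounds. Throughout, we carry its inputs and $W$ running sums, which costs width $O(W)$. The edges leaving one input contain at most $m=W(G+2k+1)$ terms. In each round we apply Lemma A.2 to some of the terms, route the packets, and add the $\psi_j$ and the totals to the running sums.

If $S\le W$, each round treats all the terms of at most $\lceil W/S\rceil$ inputs, with $s=\lceil\sqrt m\rceil$ for each. This takes width $O(W^{3/2}G^{1/2}/S)$ and produces $O\big(\frac WS\min(\sqrt{WG},W)\big)$ packets.

If $S>W$, split the terms of each input into $\lfloor S/W\rfloor$ nearly equal groups and treat one group per round. Now $s=O(1+W\sqrt{G/S})$, and there are $O(W)$ packets.

Composing the layers, we represent the KAN with depth at most $C_1HSL$, for a constant $C_1\ge1$, and with width
$$O\Big(\Psi(S)+\Lambda W+\Lambda\frac WS\min\big(\sqrt{WG},W\big)\Big).\tag{5}$$
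This is always $O(\Lambda\Psi(S))$. In case 2 we have $\Lambda W^2\le W^{3/2}G^{1/2}$, so (5) is $O(W^{1+\varepsilon}+\Psi(S))$.

Given $T\ge C_1H$, take $S=\lfloor T/(C_1H)\rfloor$. Then $\Psi(S)\le2C_1H\,\Psi(T)$. Carrying the output through the remaining layers gives depth exactly $D$, and all three claims follow. ∎

**Proof of Corollary 3.3.** Write $\varrho=\mathrm{SiLU}$. At the start of the block for each KAN layer, add a neuron $\varrho(x_i)$ for each input. Carry the required linear combinations of these neurons to the outputs of the block. This adds $O(W)$ to the width, and it represents the KAN exactly using the two activations $\sigma_k$ and $\varrho$.

Now replace each neuron by two layers of $O(1)$ SiLU neurons. For a SiLU neuron this is exact, because $\varrho(u)-\varrho(-u)=u$. For a $\sigma_k$ neuron, choose $u_0$ with $\varrho^{(k)}(u_0)\neq0$ and compose the approximations
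$$\delta\,\varrho(u/\delta)\to\sigma_1(u),\qquad \frac{1}{\delta^k\varrho^{(k)}(u_0)}\sum_{r=0}^k(-1)^{k-r}\binom kr\varrho(u_0+r\delta u)\to u^k .$$
Both converge locally uniformly as $\delta\downarrow0$. The resulting networks therefore converge uniformly on the cube. ∎

## B Proofs of the lower bounds

### B.1 A linear family of deep KANs

Let $n=\lfloor W/2\rfloor\ge W/3$ and $g=\lceil(G+k)/(k+1)\rceil\ge\max(2,G/(k+1))$. Place $n$ uniform grids of $G+2k+1$ knots in disjoint subintervals of $(0,1)$. On the $j$-th grid, take $B_0,B_{k+1},\dots,B_{(g-1)(k+1)}$ and rescale them to have maximum $1$. Call them $\beta_{j,1},\dots,\beta_{j,g}$.

The sets $O_{j,l}=\{\beta_{j,l}>0\}$ are pairwise disjoint open intervals in $(0,1)$, and $\beta_{j,l}$ maps $O_{j,l}$ onto $(0,1]$. Define
$$z^0_i=x_i,\qquad z^\ell_j=\sum_{i=1}^n\sum_{l=1}^g\beta_{j,l}(z^{\ell-1}_i),\qquad F_{\ell,i,j,l}=\beta_{j,l}(z_i^{\ell-1}).$$
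Let $\mathcal A$ be the set of indices $(\ell,i,j,l)$ with $1\le\ell\le L$, $1\le i,j\le n$ and $1\le l\le g$, subject to $j=1$ when $\ell=L$.

Every combination $\sum_{\alpha\in\mathcal A}c_\alpha F_\alpha$ belongs to $\mathrm{KAN}(W,L,G)$. To see this, let hidden layer $\ell$ hold $z^\ell$ and the $n$ running sums
$$y^\ell_j=y^{\ell-1}_j+\sum_{i,l}c_{\ell,i,j,l}\,\beta_{j,l}(z_i^{\ell-1}),\qquad y^0=0 .$$
The output is $\sum_jy^{L-1}_j+\sum_{i,l}c_{L,i,1,l}\,\beta_{1,l}(z^{L-1}_i)$. Each nonzero edge uses one of the $n$ grids or is the identity on a bounded range. The identity is reproduced by B-splines on a uniform grid covering that range.

These functions depend only on $x_1,\dots,x_n$. When approximating them, we set the other inputs to zero.

An *itinerary* $\pi$ assigns to each $p\le n$ a path $i_0=p,i_1,\dots,i_{L-1},i_L=1$ in $\{1,\dots,n\}$ and labels $l_1,\dots,l_L\in\{1,\dots,g\}$. We require different paths to occupy different nodes at each level $\ell\le L-1$. There are $(n!)^{L-1}g^{nL}$ itineraries. Each is determined by the set $\mathcal A(\pi)$ of the $nL$ indices $(\ell,i_{\ell-1},i_\ell,l_\ell)$ that it uses.

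**Lemma B.1.** *For each itinerary $\pi$ there is a nonempty open set $\Omega_\pi\subset(0,1)^n$ on which $F_\alpha>0$ for $\alpha\in\mathcal A(\pi)$ and $F_\alpha=0$ for all other $\alpha\in\mathcal A$. Moreover, the functions $F_\alpha$, $\alpha\in\mathcal A$, are linearly independent.*

*Proof.* For the path starting at $p$, choose $u_{L-1}\in O_{1,l_L}$. Working backwards, choose $u_{\ell-1}\in O_{i_\ell,l_\ell}$ with $\beta_{i_\ell,l_\ell}(u_{\ell-1})=u_\ell$, and put $x_p=u_0$. The paths occupy different nodes and the intervals are disjoint, so induction gives $z^\ell_{i_\ell}=u_\ell$ for $\ell\le L-1$. Hence the open conditions $z^{\ell-1}_{i_{\ell-1}}\in O_{i_\ell,l_\ell}$, over all paths and levels, define a nonempty set $\Omega_\pi$. They imply the stated signs.

For independence, fix $\alpha=(\ell,i,j,l)$ and set all inputs except $x_i$ to zero. By the same backward choice, we can keep $z^0,\dots,z^{\ell-1}$ supported on coordinate $i$ and make $\beta_{j,l}(z^{\ell-1}_i)=1$. All the $\beta$'s vanish at $0$ and at $1$. So at this input $F_\alpha=1$, while every other $F_{\alpha'}$ of level at least $\ell$ vanishes. In a nontrivial linear relation, taking $\alpha$ of least level with $c_\alpha\neq0$ now gives a contradiction. ∎

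### B.2 Linear spaces in the closure of a network class

For a linear space $\mathcal F$ of functions, let $\mathcal F^q$ be the span of all products of $q$ elements of $\mathcal F$.

We use the following standard facts about o-minimal expansions of the real field [6, Chapters 3, 6 and 7].

- A definable family of nonempty sets has a definable selection.
- Given finitely many definable sets and functions on a cube, the cube has a finite partition into cells, compatible with the sets, such that the functions are $C^1$ on each open cell. The other cells have measure zero.
- Each member of a definable family of functions of one variable is $C^1$ and monotone on each of finitely many open intervals, which cover its domain up to a finite set. The number of intervals is bounded uniformly over the family.

**Lemma B.2.** *Let $\sigma$ be tame and let $X\subset\mathbb R^n$ be finite, with $n\le N$. Suppose that a linear space $\mathcal F\subset\mathbb R^X$ lies in the closure of the restrictions of $\mathrm{MLP}_\sigma(N,D)$ to $X$. Then, for every $q\ge1$,*
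$$\dim\mathcal F\le4N^2D,\qquad \dim\mathcal F^q\le\binom{2ND+q}{q}^2 .$$

*Proof.* We may assume that each hidden layer has exactly $N$ neurons. There are then at most $4N^2D$ parameters. Let $\mathcal R(\vartheta)\in\mathbb R^X$ be the output with parameters $\vartheta$, and let $F_1,\dots,F_r$ be a basis of $\mathcal F$.

By definable selection, there is a definable map $\vartheta(c,\delta)$, for $c\in(0,1)^r$ and $\delta>0$, such that
$$E_\delta(c)=\mathcal R(\vartheta(c,\delta))-\sum_ac_aF_a$$
satisfies $\|E_\delta(c)\|_\infty<\delta$. On any axis-parallel segment, each coordinate of $E_\delta$ has at most $M$ monotone $C^1$ pieces, where $M$ depends on neither $\delta$ nor the segment. By Fubini's theorem,
$$\int_{(0,1)^r}\big|\partial_{c_a}E_\delta(c)(x)\big|\,dc\le2M\delta\qquad(a\le r,\ x\in X).\tag{6}$$

The function $\sigma$ is $C^1$ outside a finite set $Z$. For fixed $\delta$, take a cell decomposition with two properties on every open cell. First, $\vartheta(\cdot,\delta)$ is $C^1$. Second, each preactivation at each $x\in X$ either avoids $Z$ or is constantly equal to one point of $Z$.

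By induction over the layers, all neuron values are $C^1$ in $c$ on such a cell, and the chain rule holds there with $\sigma'$ set to zero on $Z$. Therefore
$$J_a:=\partial_{c_a}\mathcal R(\vartheta(c,\delta))=\sum_{i\to j}(\partial_{c_a}\vartheta_{ij})\;o_i\,\lambda_j.\tag{7}$$
The sum runs over all weights and biases. The vector $o_i\in\mathbb R^X$ is the value of a hidden neuron, an input coordinate, or the constant $1$. The vector $\lambda_j\in\mathbb R^X$ is the backpropagation coefficient of neuron $j$, and it equals $1$ for the output. Neither depends on $a$.

By (7), the space $\mathcal J=\operatorname{span}(J_1,\dots,J_r)$ has dimension at most $4N^2D$. There are at most $2ND+1$ vectors $o_i$, and at most as many vectors $\lambda_j$. The space $\mathcal J^q$ lies in the span of the products of a monomial of degree $q$ in the $o_i$ with a monomial of degree $q$ in the $\lambda_j$. So $\dim\mathcal J^q\le\binom{2ND+q}q^2$.

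By (6), we can choose points $c_\delta$ in open cells such that $J_a\to F_a$ for all $a$ as $\delta\to0$. The $q$-fold products converge as well. Since rank is lower semicontinuous, both bounds pass to $\mathcal F$. ∎

**Proof of Theorem 4.1.** Let $b$ be a uniform B-spline with support $[0,1]$, scaled so that its maximum is $b(\frac12)=1$. The function $f(x)=\sum_{i=1}^Wb(x_i)$ belongs to $\mathrm{KAN}(W,L,G)$. It equals $W$ at the center of the cube and is at most $W-1$ on the boundary. If $N<W$, the first weight matrix has a kernel, so every network is constant on some line through the center. Its error is then at least $\frac12$. Hence $N\ge W$.

Choose a finite set $X$ that contains a point $x_\pi$ of each $\Omega_\pi$ and on which the $F_\alpha$ remain independent. Let $\mathcal F$ be the span of their restrictions. Lemma B.2 gives
$$4N^2D\ge|\mathcal A|\ge(L-1)n^2g\ge c\,LW^2G.$$

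Now let $q=n(L-1)$, and consider the $(n!\,g^n)^{L-1}$ itineraries whose last labels all equal $1$. For such a $\pi$, multiply the $q$ functions $F_\alpha$ with $\alpha\in\mathcal A(\pi)$ of level at most $L-1$. By Lemma B.1, this product is nonzero at $x_\pi$ and vanishes at $x_{\pi'}$ for every other such itinerary $\pi'$. The products are thus independent, and
$$\dim\mathcal F^q\ge A^q,\qquad A=g\,(n!)^{1/n}\ge\max(2,\,ng/e).$$

Put $\rho=2ND/q$. Lemma B.2 and the inequality $\binom{a+q}q\le(a+q)^{a+q}/(a^aq^q)$ give
$$\sqrt A\le(1+\rho)(1+1/\rho)^\rho.$$
The right side tends to $1$ as $\rho\to0$, while $\sqrt A\ge\sqrt2$. So $\rho\ge\rho_0$ for an absolute constant $\rho_0>0$. It follows that $\sqrt A\le e(1+\rho)\le e(1+1/\rho_0)\rho$, and therefore
$$ND\ge c\,q\sqrt A\ge c\,LW^{3/2}G^{1/2}.$$
The three inequalities bound $N$ from below by constant multiples of the three terms of $\Psi(D/L)$. ∎

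### B.3 Small depths and parameter counts

**Proof of Theorem 4.2.** By Theorem 4.1, $N\ge n$. We use the following bound [2, Lemma 17]: for $N\ge n$ polynomials $p_i$ of degree at most $r$ in $n$ variables, the vector $(\mathbf 1[p_i>0])_i$ takes at most $2(2eNr/n)^n$ values.

Once the activation pattern of the earlier layers is fixed, the preactivations of layer $\ell$ are polynomials of degree at most $k^{\ell-1}$. Hence each network is given on $\mathbb R^n$ by at most
$$M=\prod_{\ell=1}^D2\Big(\frac{2eNk^{\ell-1}}n\Big)^n\le\Big(\frac{4eN}n\Big)^{nD}k^{nD^2/2}$$
polynomials, each of degree at most $k^D$.

In each $\Omega_\pi$, choose a ball $U_\pi$ on which every $F_\alpha$ is a polynomial $p_{\alpha,\pi}$. This polynomial is nonzero exactly when $\alpha\in\mathcal A(\pi)$. So the linear maps $c\mapsto p_\pi=\sum_\alpha c_\alpha p_{\alpha,\pi}$ are pairwise distinct. Fix $c$ outside finitely many proper subspaces, so that the polynomials $p_\pi$ are pairwise distinct. Let networks $f_m$ converge uniformly to $\sum_\alpha c_\alpha F_\alpha$.

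Suppose there are more than $M$ itineraries. For each $\pi$, one of the polynomials of $f_m$ agrees with $f_m$ on a subset of $U_\pi$ of measure at least $|U_\pi|/M$. Two itineraries must then use the same polynomial $Q_m$. After passing to a subsequence, we may assume that they are a fixed pair $\pi\ne\pi'$.

The polynomials $Q_m-p_\pi$ have bounded degree and tend to zero uniformly on subsets of $U_\pi$ whose measures are bounded below. This forces $Q_m\to p_\pi$. Otherwise, a subsequence of the normalized differences would converge to a nonzero polynomial whose zero set has positive measure. In the same way $Q_m\to p_{\pi'}$, which is a contradiction.

Thus $M\ge(n!)^{L-1}g^{nL}\ge\big((n/e)^{L-1}g^L\big)^n$, and so
$$N\ge\frac n{4e}\,k^{-D/2}\big((n/e)^{L-1}g^L\big)^{1/D}.$$
Since $n\ge W/3$, $g\ge G/(k+1)$ and $D\ge L$, the claim follows. ∎

**Proof of Corollary 4.3.** With $T=D/L$, Theorem 4.1 gives
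$$N^2D\ge c\,LT\,\Psi(T)^2\ge c\,L\big(W^2G+W^{5/2}G^{1/2}\big).$$

For the upper bound, apply Theorem 3.2 with $\varepsilon'=\varepsilon/3$ and $T=\lceil C_{\varepsilon'}\rceil\,\lceil\min(W,\sqrt{WG})\rceil$. Then $\Psi(T)=O_\varepsilon(\max(W,\sqrt{WG}))$.

If $G\ge W^{1+2\varepsilon'}$, case 2 gives $N=O_\varepsilon(\sqrt{WG})$, and hence $N^2D=O_\varepsilon(LW^2G)$.

Otherwise $G\le W^{\varepsilon'}\sqrt{WG}$, and case 1 gives
$$N^2D=O_\varepsilon\big(LW^{2+2\varepsilon'}\max(G,\sqrt{WG})\big)=O_\varepsilon\big(LW^{2+\varepsilon}\sqrt{WG}\big).\qquad∎$$
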